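# Localized receptive fields from data that are Gaussian on every $k$ pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Localization of learned receptive fields is usually attributed to low-order non-Gaussian statistics of the input, such as the kurtosis of a pixel. We show that no statistic of bounded order characterizes it. We study the population gradient flow of a single ReLU neuron on a one-dimensional lengthscale discrimination task with $N$ pixels. For every odd $k\ge5$ we construct translation-invariant, weakly dependent data in which any $k$ pixels are exactly jointly Gaussian. From almost every initialization, the neuron concentrates all but a prescribed fraction of its squared weight on a window whose width does not depend on $N$. Gaussian data with the same covariances give a flat receptive field. We also find the exponent of the dependence range needed for this behavior. Range $N^{(k-5)/(k-1)+\delta}$ suffices for every $\delta>0$. At range $N^{(k-5)/(k-1)-\delta}$, all such data with additive Gaussian pixel noise and bounded moments of projections keep a randomly initialized neuron delocalized for all time, with high probability.

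## 1 Introduction

A fully connected network can learn filters that occupy a small part of its input without any penalty that asks for them. Ingrosso and Goldt [IG22] reproduced this with translation-invariant, non-Gaussian data and traced it, in a reduced model, to the fourth cumulant. Lufkin, Saxe and Grant [LSG24] derived an early-time equation for one ReLU neuron, in which the data enter only through their covariances and the law of one pixel. They predict localization when the excess kurtosis of that pixel is sufficiently negative, and none when it is sufficiently positive. They also prove that elliptical data have sinusoidal steady states, under a spectral condition.

Their criterion is silent near zero excess kurtosis. One might hope to complete it by using the joint laws of a few pixels. Experiments with *Gaussian clones*, which keep the mean and covariance of a dataset [RIG23], encourage this hope: for example, pruning finds localized fields on natural images but not on their clones [Red+25]. Recent rigorous results concern different settings. Ricci, Merger and Goldt [RMG26] analyze the recovery of a planted Fourier mode from translation-invariant data. Gheissari and Jagannath [GJ26] and Young [You26] show that stochastic gradient descent preserves delocalization for inputs with independent coordinates, over bounded flow time.

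In this work we ask how Gaussian the data can be while still producing localization. We show that they can be exactly Gaussian on every set of $k$ pixels, for any fixed $k$, so no refinement of bounded order completes the criterion. The price is longer-range dependence, and we determine its exponent within a class of noisy data. Both results concern the exact population dynamics at arbitrarily late times.

Our construction hides structure in parities, an idea used by Pruss [Pru98] and by Bradley and Pruss [BP09] to defeat the central limit theorem under $k$-wise independence. The main work is to arrange parities across scales so that every stable state of learning is localized.

## 2 Modeling approach

### 2.1 Neuron and learning algorithm

Pixels lie on the circle $\mathbb Z_N$, and an *arc* is a set of consecutive pixels. The label $Y$ is uniform on $\{0,1\}$. Given $Y=y$, the input $X\in\mathbb R^N$ is sign-symmetric and translation-invariant, with covariance $\Sigma_y$. We use the single-neuron model of [LSG24].

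> **Model.** $\hat y(x)=\operatorname{ReLU}(\langle w,x\rangle)$, trained by gradient flow on the population mean-squared error $\mathcal L$.

Write $F(w)=\mathbb E[\,|\langle w,X\rangle|\mid Y=1]$. Sign symmetry gives $2\mathcal L=1-F(w)+\frac12\langle w,(\Sigma_0+\Sigma_1)w\rangle$. Up to a constant change of time, the flow is
$$\dot w=\nabla F(w)-(\Sigma_0+\Sigma_1)w.\tag{1}$$
Class 0 enters only through $\Sigma_0$ and may be taken Gaussian. From now on $X$ denotes a class-1 input. *Random initialization* means $w(0)\sim\mathcal N(0,\varsigma^2I/N)$ with any fixed $\varsigma>0$.

### 2.2 Stimulus properties

Let $k$ be odd. We call $X$ a **$(k,m)$-clone** if it has the symmetries above and the following properties, with constants $\eta,C_0>0$ independent of $N$.

> **(S1) Gaussian to order $k$.** Any $k$ pixels, adjacent or not, have the same joint law as under $\mathcal N(0,\Sigma_1)$.
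>
> **(S2) Finite range, with noise.** $X=X'+\eta Z$, where $Z$ is an independent standard Gaussian vector. The restrictions of $X'$ to any two sets at circular distance greater than $m$ are independent.
>
> **(S3) Bounded moments.** $\|\langle v,X'\rangle\|_{L^{k+1}}\le C_0\|v\|$ for all $v$.

When $m=o(N)$, a clone has all three stimulus properties required in [LSG24], with distance measured around the circle.

### 2.3 Task and data model

The covariances are circulant. We take their spectra $\hat\Sigma_y(\omega)$, $\omega\in[-\pi,\pi]$, to be fixed, strictly positive, even trigonometric polynomials with mean one. Class 1 has the longer lengthscale in the following sense, which we assume throughout.

> **(T)** $\hat\Sigma_1$ is maximal at $\omega=0$. The ratio $\hat\Sigma_0/\hat\Sigma_1$ attains its minimum $b_*$ only at $\omega=0$, with positive second derivative.

For example, $\hat\Sigma_y=1+2\rho_y\cos\omega$ satisfies (T) when $0\le\rho_0<\rho_1<\frac12$.

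**The `Parity` model.** Put $q=k+1$. By the Fejér–Riesz factorization, $\Sigma_1=KK^\top$, where $K$ is convolution with a fixed real filter supported on $d$ consecutive sites. Put $p=qd$. The model has parameters $0<\beta\le\frac1{50}$ and integers $n_0\le M\le N/(2p)$.

For $x\in\mathbb Z_N$ and $n_0\le n\le M$, consider the arc $I=\{x,\dots,x+pn-1\}$. It contains $q$ interleaved *combs*
$$I_j=\{x+(j-1)d+pi:0\le i<n\},\qquad \phi_{I,j}=n^{-1/2}\mathbf 1_{I_j},\qquad 1\le j\le q.$$
A sample is drawn in three steps.

1. Propose each such arc independently with probability $\pi_I=n^{-2-\beta}$. Keep a proposed arc if it meets no other proposed arc of equal or greater length. The kept arcs form a disjoint family $\Pi$.
2. Draw $\xi'$ independently on each kept arc and each uncovered site. Uncovered sites are standard Gaussian. On $I\in\Pi$, the density relative to the standard Gaussian is
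$$1-(-1)^{q/2}\prod_{j=1}^q\sin\big(\sqrt2\,\langle\phi_{I,j},\xi'\rangle\big).\tag{2}$$
3. Set $\xi=(\xi'+Z')/\sqrt2$, with $Z'$ an independent standard Gaussian vector, and $X=K\xi$.

## 3 Theoretical results

The results are governed by the exponent
$$\gamma_k=\frac{k-5}{k-1}.$$
We measure localization by the share of $\|w\|^2$ in an arc, and by the inverse participation ratio $\operatorname{IPR}(w)=\sum_iw_i^4/\|w\|^4$. Proofs are in Appendix B.

### 3.1 The early-time equation is highly accurate on clones

For $k\ge3$, a clone satisfies the conditional mean and covariance assumptions of [LSG24] exactly, since these involve at most three pixels. Its amplifier, the nonlinearity in their equation, is the linear function $\varphi(a)=\sqrt{2/\pi}\,a$. Their equation therefore reduces to the flow for Gaussian data, up to an $o_N(1)$ error. We first bound that error.

**Lemma 1.** *For a $(k,m)$-clone with $k\ge3$, and every $w\ne0$,*
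$$\left\|\nabla F(w)-\sqrt{\frac2\pi}\,\frac{\Sigma_1w}{\sqrt{\langle w,\Sigma_1w\rangle}}\right\|\le C\left(\frac{m\|w\|_\infty^2}{\|w\|^2}\right)^{(k-1)/2}.$$

**Lemma 2.** *`Parity` is a $(k,5pM)$-clone, with $\eta$ and $C_0$ depending only on $k$ and $\hat\Sigma_1$.*

### 3.2 The dependence range needed for localization

Although the error in Lemma 1 is small at initialization, it can decide what is learned.

**Theorem 3 (localization).** *Fix a task satisfying (T), an odd $k\ge5$, and $\delta,\varepsilon\in(0,1)$. There is a constant $L_0$ such that, for all large $N$, some $(k,m)$-clone with $m\le N^{\gamma_k+\delta}$ has the following property. From Lebesgue-almost every initialization, (1) converges to a nonzero limit that has at least a fraction $1-\varepsilon$ of its squared norm on an arc of length $L_0$. For $k=5$, the range $m$ can be taken independent of $N$.*

In particular, the limiting IPR is at least $(1-\varepsilon)^2/L_0$. For $k\ge7$ the exponent cannot be lowered.

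**Theorem 4 (delocalization).** *Fix a task satisfying (T), an odd $k\ge5$, and $0<\delta<2/k$. With probability tending to one over a random initialization, the following hold for every $(k,m)$-clone.*

*(a) If $m\le N^{\gamma_k-\delta}$, then $\operatorname{IPR}(w(t))\le16(\log N)^4/N$ for all $t\ge0$. Moreover, uniformly for $t\ge N^2\log^2N$, all entries of $\sqrt N\,w(t)/\|w(t)\|$ equal $\pm1+o(1)$, with a common sign.*

*(b) If $m\le N^{\gamma_k+\delta}$, the same IPR bound holds for $0\le t\le N^{2-k\delta}$.*

We note three consequences.

*No criterion of bounded order is both necessary and sufficient.* The Gaussian law is a $(7,O(1))$-clone, so it gives a flat field by Theorem 4(a). The data of Theorem 3 have the same $k$-pixel marginals, and hence the same cumulants up to order $k$, but give a localized field.

*At bounded range, Gaussianity of every six pixels excludes localization, and that of every five does not.* This is under (S2) and (S3). The proof of Theorem 4 uses (S1) only through joint moments of order at most $k$. Odd moments vanish by symmetry, so six Gaussian pixels suffice for the case $k=7$.

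*Localization can come very late.* By Theorem 4(b), the data of Theorem 3 leave a randomly initialized neuron delocalized until time $N^{2-k\delta}$.

The following intuition explains the exponent. A smooth filter of width $\ell$ pays about $\ell^{-2}$ in loss for departing from frequency zero. Correlations of order $k+1$ and range $m\le\ell$ repay at most about $(m/\ell)^{(k-1)/2}$. At $\ell=N$, the two balance when $m=N^{\gamma_k}$. Parities of a single length would only shrink the filter to about that length. With parities at all lengths, the gain is of order $\ell^{-\beta}$ for $n_0\le\ell\le M$, so narrowing keeps paying.

The rigorous version must exclude every other stable shape, including oscillating and multiscale ones. Call a nonzero critical point of $\mathcal L$ *stable* if its Hessian is positive semidefinite.

**Proposition 5.** *Fix a task satisfying (T), an odd $k\ge5$, $\beta\in(0,\frac1{50}]$ and $\varepsilon\in(0,1)$. Let $n_0$ be sufficiently large, and suppose*
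$$n_0^2\le M\le N/n_0,\qquad M^{q/2-1-\beta}\ge n_0N^{q/2-3}.\tag{3}$$
*Then for every stable critical point $w$ on `Parity`, the vector $K^\top w$ has more than a fraction $1-\varepsilon$ of its squared norm on an arc of length $n_0^2$.*

### 3.3 Case study: Data that are elliptical on every $k$ pixels

Multiply the data of Theorem 3 by an independent scalar $\varrho>0$ with $\mathbb E\varrho^2=1$. Any $k$ pixels now have the same law as under the elliptical distribution $\varrho\,\mathcal N(0,\Sigma_1)$. This may be a Student-$t$ law with arbitrarily large kurtosis. Like that law, the new data need not be weakly dependent.

The covariance is unchanged and $F$ is multiplied by $\mathbb E\varrho$. Hence $w/\mathbb E\varrho$ follows the original flow and localizes. The hypothesis of ellipticity in [LSG24] therefore cannot be weakened to ellipticity of all marginals of any fixed order.

## 4 Conclusions

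A small correction to the early-time dynamics, invisible in any fixed number of pixels, can turn a flat receptive field into one of bounded width. For clones of order $k\ge7$, the dependence range at which this becomes possible is $N^{(k-5)/(k-1)+o(1)}$.

These results limit the marginal approach of [LSG24], but do not contradict its predictions for weakly dependent data whose excess kurtosis is far from zero. Our data are designed, and we make no claim that natural images resemble them. The analysis covers one neuron, one spatial dimension and the population flow. The constant $L_0$ comes from a compactness argument and is not explicit. We have not determined the threshold without the noise in (S2).

## A Definitions and notation

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, and $\|\cdot\|_I$ for its restriction to $I$. The *mass* of a set $I$ under a unit vector $u$ is $\|u\|_I^2$. The discrete derivative is $(\partial\psi)_x=\psi_{x+1}-\psi_x$. For an arc $J$, the concentric arc $j$ times as long is $jJ$.

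For a symmetric bilinear form or operator $B$, we put $B[\psi]=B(\psi,\psi)$. For complex $\psi$, we put $B[\psi]=B[\operatorname{Re}\psi]+B[\operatorname{Im}\psi]$.

Constants $c,C>0$ may change from line to line. They may depend on the task and the fixed parameters, but not on $N,m,M,n_0$ or time. The relation $a\asymp b$ means $cb\le a\le Cb$.

For a clone, the noise gives $F(w)\asymp\|w\|$. By homogeneity,
$$\tfrac12\tfrac{d}{dt}\|w\|^2=F(w)-\langle w,(\Sigma_0+\Sigma_1)w\rangle .$$
Hence
$$\min(c,\|w(0)\|)\le\|w(t)\|\le\max(C,\|w(0)\|).\tag{4}$$

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

We use a local Stein expansion of the type in [RR03]. Let $u=w/\|w\|$ and $S=\langle u,X'\rangle$. Dividing characteristic functions shows that any $k$ coordinates of $X'$ are centered Gaussian, with covariance given by $\Sigma'=\Sigma_1-\eta^2I$.

Partition the circle into blocks with lengths in $[m,2m)$. For a union of blocks $J$, let $J^n$ be the union of the blocks within $n$ steps of it. We claim the following for $0\le n\le k$. If $G$ is a function of $X'|_J$, there are numbers $c_j$, independent of $f$, such that
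$$\Big|\mathbb E[Gf(S)]-\sum_{j<n}c_j\,\mathbb Ef^{(j)}(S)\Big|\le C\|f^{(n)}\|_\infty\|G\|_{L^{(k+1)/(k+1-n)}}\|u\|_{J^n}^n\tag{5}$$
for every $f\in C^n$ with bounded $n$th derivative.

The case $n=0$ is trivial. For $n\ge1$, put $\bar G=G-\mathbb EG$ and $T=\langle u\mathbf 1_{J^1},X'\rangle$. Independence gives $\mathbb E[\bar Gf(S-T)]=0$. Taylor expansion about $S$ yields
$$\mathbb E[Gf(S)]=\mathbb EG\,\mathbb Ef(S)-\sum_{j=1}^{n-1}\frac{(-1)^j}{j!}\mathbb E[\bar GT^jf^{(j)}(S)]+O\big(\|f^{(n)}\|_\infty\mathbb E|\bar GT^n|\big).$$
Apply the claim of order $n-j$ to $\bar GT^j$, $f^{(j)}$ and $J^1$. Hölder's inequality and (S3) then give (5).

Now take $n=k$, a single block $J$, and $G=\langle v\mathbf 1_J,X'\rangle$. For polynomials $f$ of degree less than $k$, the error in (5) vanishes. For these $f$, Gaussian integration by parts gives $\mathbb E[Gf(S)]=\operatorname{Cov}(G,S)\mathbb Ef'(S)$, since only moments of order at most $k$ occur. Taking $f=1,s,\dots,s^{k-1}$ in turn shows that $c_1=\operatorname{Cov}(G,S)$ and that all other $c_j$ vanish.

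Put $E=(m\|u\|_\infty^2)^{(k-1)/2}$. Then $\sum_J\|u\|_{J^k}^{2k}\le CE^2$. Summing over blocks and using Cauchy–Schwarz gives
$$\big\|\mathbb E[X'f(S)]-\mathbb Ef'(S)\,\Sigma'u\big\|\le C\|f^{(k)}\|_\infty E.\tag{6}$$

For $f(s)=\operatorname{erf}(s/(\sqrt2\eta))$, integrating out the noise gives
$$\nabla F(w)=\mathbb E[X'f(S)]+\eta^2\,\mathbb Ef'(S)\,u=\mathbb Ef'(S)\,\Sigma_1u+O(E).$$
It remains to evaluate $\mathbb Ef'(S)$. Let $\Phi(t)=\mathbb Ee^{itS}$. Applying (6) to $e^{its}$ and pairing with $u$ gives $\Phi'(t)=-\Sigma'[u]\,t\,\Phi(t)+O(|t|^kE)$. Hence $\Phi(t)=e^{-\Sigma'[u]t^2/2}+O(|t|^{k+1}E)$, and
$$\mathbb Ef'(S)=\frac1\pi\int\Phi(t)e^{-\eta^2t^2/2}dt=\sqrt{\frac{2}{\pi\Sigma_1[u]}}+O(E).\qquad\square$$

### B.2 Proof of Lemma 2

The construction is translation-invariant. It is sign-symmetric because $q$ is even.

Integrating out any one comb turns (2) into the constant 1. A pixel of $X$ depends on $d$ consecutive sites of $\xi$, and these meet at most one comb of any arc. So $k=q-1$ pixels miss a comb in every kept arc. Given $\Pi$, the sites on which they depend are therefore independent standard Gaussians. This proves (S1).

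Take $\eta^2=\frac12\min\hat\Sigma_1$. The vector $KZ'/\sqrt2$ has the law of $\eta Z$ plus an independent Gaussian vector of range at most $d$. Attach an independent sample of (2) to every arc in advance. Then $\xi'_x$ depends only on independent variables attached to sites and arcs contained within distance $2pM$ of $x$. This gives (S2) with range $4pM+d\le5pM$.

Finally, (2) is even and at most 2. The moment generating function on a kept arc is thus at most $2e^{\|v\|_I^2/2}-1\le e^{\|v\|_I^2}$. So $\mathbb Ee^{\langle v,\xi'\rangle}\le e^{\|v\|^2}$, which gives (S3). $\square$

### B.3 The loss on `Parity`

For a standard normal variable $G$,
$$\mathbb E[\sin(\sqrt2G)e^{iaG/\sqrt2}]=ie^{-1}e^{-a^2/4}\sinh a.$$
Therefore
$$\mathbb Ee^{i\langle v,\xi\rangle}=e^{-\|v\|^2/2}\,\mathbb E\prod_{I\in\Pi}(1-H_I(v)),\qquad H_I(v)=e^{-q}\prod_{j=1}^q\sinh\langle v,\phi_{I,j}\rangle.$$
Also $|1-H_I(v)|\le e^{\|v\|_I^2/4}$, because $e^{-\|v\|_I^2/4}(1-H_I(v))$ is a characteristic function.

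Using $|s|=\frac1\pi\int_{\mathbb R}(1-\cos ts)t^{-2}dt$, we obtain for unit vectors $u$
$$\mathbb E|\langle u,\xi\rangle|=\sqrt{2/\pi}+R(u),\qquad R(v)=\frac1\pi\int_{\mathbb R}\frac{e^{-t^2/2}}{t^2}\Big(1-\mathbb E\prod_{I\in\Pi}(1-H_I(tv))\Big)dt.$$
For fixed $N$ the product grows at most exponentially in $t$, so $R$ is entire. By homogeneity of $F$, the loss is real-analytic away from the origin.

The contribution of one arc is described by
$$\Gamma(a_1,\dots,a_q)=\frac{e^{-q}}\pi\int_{\mathbb R}\frac{e^{-t^2/2}}{t^2}\prod_j\sinh(ta_j)\,dt,\qquad g(a)=\Gamma(a,\dots,a).$$
The function $g$ is an even power series with nonnegative coefficients, and its first nonzero term has degree $q$. So on $[-1,1]$,
$$g'(a)/a\asymp g''(a)\asymp a^{q-2},\qquad g''(a)\ge(q-1)\,g'(a)/a.$$

For an arc $I$ of length $pn$, let $A_I\psi=(p\sqrt n)^{-1}\sum_{x\in I}\psi_x$. Given a unit vector $u$, define
$$W(\psi,\psi')=\sum_I\pi_I\frac{g'(A_Iu)}{A_Iu}\,A_I\psi\,A_I\psi',\qquad V=W[u],\qquad h=\|\partial u\|,$$
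$$\|\psi\|_*^2=W[\psi]+\|\partial\psi\|^2+(V+h^2)\|\psi\|^2.$$

**Lemma 6.** *As $n_0\to\infty$, uniformly in $N,M,u,\psi$,*
$$\langle\nabla R(u),\psi\rangle=W(u,\psi)+o(1)\|u\|_*\|\psi\|_*,\qquad\nabla^2R(u)[\psi]\ge(q-1)W[\psi]-o(1)\|\psi\|_*^2.$$

*Proof.* With $\tau=Cn_0^{-\beta}$, the construction gives
$$\sum_{I\ni x}\pi_I\le\tau,\qquad \mathbb P(I\in\Pi)=\pi_I(1-O(\tau)),\qquad\mathbb P(I,I'\in\Pi)\le\pi_I\pi_{I'}\quad(I\ne I').$$

Fix $s\in[0,1]$. Let $\mathbf a_I,\mathbf b_I\in\mathbb R^q$ be the inner products of $su$ and of $\psi$ with the vectors $\phi_{I,j}$. For $j\le2$, the $j$th derivative of $v\mapsto H_I(tv)$ at $su$ in direction $\psi$ has size at most $C|t|^qe^{C|t|}|\mathbf a_I|^{q-j}|\mathbf b_I|^j$. Any product of factors $1-H_I(tsu)$ over disjoint arcs has size at most $e^{t^2/4}$. By telescoping, it differs from 1 by at most $e^{t^2/4}\sum|H_I(tsu)|$.

Differentiate $R$ twice. Use $\sum_I\pi_I|\mathbf a_I|^q\le\tau$, and use Cauchy–Schwarz when the two derivatives fall on different arcs. This gives
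$$\nabla^2R(su)[\psi]=\sum_I\pi_I\nabla^2\Gamma(\mathbf a_I)[\mathbf b_I]+O(\tau)\sum_I\pi_I|\mathbf a_I|^{q-2}|\mathbf b_I|^2.$$

Next, $|\langle\psi,\phi_{I,j}\rangle-A_I\psi|\le C\|\partial\psi\|_I$, and likewise for $u$. Write $a=A_Iu$, $b=A_I\psi$, $a_1=\|\partial u\|_I\le2$ and $b_1=\|\partial\psi\|_I$. On bounded sets, $|\nabla^j\Gamma(\mathbf a)|\le C|\mathbf a|^{q-j}$ for $j\le3$. So for every $\theta>0$, Young's inequality gives
$$\begin{aligned}|\nabla^2\Gamma(\mathbf a_I)[\mathbf b_I]-g''(sa)b^2|&\le C(|a|+a_1)^{q-3}a_1b^2+C(|a|+a_1)^{q-2}b_1(|b|+b_1)\\&\le\theta a^{q-2}b^2+C_\theta(a_1^2b^2+b_1^2).\end{aligned}$$
Summed with weights $\pi_I$, this is at most
$$C\theta W[\psi]+C_\theta\tau(h^2\|\psi\|^2+\|\partial\psi\|^2).$$
In the same way, $\sum\pi_I|\mathbf a_I|^{q-2}|\mathbf b_I|^2\le C\|\psi\|_*^2$. Letting $\tau\to0$ and then $\theta\to0$, we get, uniformly in $s$,
$$\nabla^2R(su)[\psi]=\sum_I\pi_Ig''(sA_Iu)(A_I\psi)^2+o(1)\|\psi\|_*^2.$$
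Taking $s=1$ gives the second assertion. For the first, polarize, evaluate at $(u,\psi)$, and integrate over $s$, using $\nabla R(0)=0$. $\square$

### B.4 The continuum limit has no stable state

Let $s_*\in(0,\infty]$, and put $d\mu=s^{-2-\beta}dy\,ds$ on $\mathbb R\times(0,s_*)$. For $U\in L^2(\mathbb R)$ with $\|U\|\le1$, define
$$A_{y,s}U=\frac1{p\sqrt s}\int_y^{y+ps}U,\qquad\mathcal V(U)=\int g(AU)\,d\mu,\qquad\mathcal W(\Psi,\Psi')=\int\frac{g'(AU)}{AU}A\Psi\,A\Psi'\,d\mu.$$

**Lemma 7.** *Let $q\ge6$ and $0<\beta\le\frac1{50}$. Suppose that $\mathcal W$ is bounded on $L^2$, that $\mathcal WU=\lambda U$, and that $(q-1)\mathcal W[\Psi]\le\lambda\|\Psi\|^2$ for all $\Psi\perp U$. Then $U=0$.*

The proof combines a weighted estimate in the manner of [Agm82] with a dilation in the manner of [Der64]. The weighted estimate is needed because $U$ is not known to be smooth.

*Proof.* Suppose $U\ne0$. Then $\lambda\|U\|^2=\mathcal W[U]>0$ and $0<\mathcal V(U)<\infty$. The hypotheses give $\|\mathcal W\|=\lambda$ and
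$$\mathcal W[\Psi]\le\tfrac\lambda5\|\Psi\|^2+\lambda\langle\Psi,U\rangle^2/\|U\|^2.\tag{7}$$

*Small scales.* The kernel $\mathcal W(y,y')$ is an integral of nonnegative weights over the intervals that contain both points. It can only increase when the two points move inward. Testing on the indicator of the interval between them gives $\mathcal W(y,y')\le\lambda/|y-y'|$.

Let $\alpha=\frac1{100}$ and $f(y)=\min(|y|^{-\alpha},T)$. Then
$$\lambda\|fU\|^2=\mathcal W(U,f^2U)=\mathcal W[fU]+\iint\mathcal W(y,y')\Big(\frac{f(y)}{f(y')}-1\Big)(fU)(y)(fU)(y')\,dy\,dy'.$$
With $\rho=\max(|y/y'|,|y'/y|)$, the bracket has size at most $\rho^\alpha-1$. On $\{\rho\le2\}$, the kernel $\mathcal W\cdot(\rho^\alpha-1)$ has operator norm at most $(2^\alpha-1)\lambda<0.01\lambda$. On $\{\rho>2\}$, it is at most $2\lambda(\rho^\alpha-1)/\max(|y|,|y'|)$. Schur's test with the function $|y|^{-1/2}$ bounds the norm of this part by
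$$8\lambda\int_1^\infty(t^\alpha-1)t^{-3/2}dt<0.33\lambda.$$
Together with (7), this gives $\frac12\|fU\|\le\langle fU,U\rangle/\|U\|$.

Choose $r>0$ so that $U$ has norm at most $\|U\|/10$ on every interval of length $2r$. Then
$$\langle fU,U\rangle/\|U\|\le\tfrac1{10}\|fU\|+r^{-\alpha}.$$
So $\|fU\|\le C$, uniformly in $T$. The same bound holds with any point as the origin. Consequently
$$|A_{y,s}U|\le C\min(1,s^\alpha).\tag{8}$$

*Dilation.* For $\frac12<\sigma<1$, let $U_\sigma(y)=\sigma^{-1/2}U(y/\sigma)$ and $\Delta=U_\sigma-U$. Since $A_{y,s}U_\sigma=A_{y/\sigma,s/\sigma}U$, we have $\mathcal V(U_\sigma)\ge\sigma^{-\beta}\mathcal V(U)$. Since $\|U_\sigma\|=\|U\|$, we also have $\mathcal W(U,\Delta)=\lambda\langle U,\Delta\rangle=-\frac\lambda2\|\Delta\|^2$. Taylor's theorem for $g$ now gives
$$(\sigma^{-\beta}-1)\mathcal V(U)+\frac\lambda2\|\Delta\|^2\le C\int\big((AU)^{q-2}+(AU_\sigma)^{q-2}\big)(A\Delta)^2d\mu.\tag{9}$$

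We have $\int(A_{y,s}\Delta)^2dy\le s\|\Delta\|^2$. By (8), scale $s$ contributes at most
$$C\min(1,s^{\alpha(q-2)})\,s^{-1-\beta}\|\Delta\|^2$$
to the right side of (9). This is integrable in $s$, because $\alpha(q-2)>\beta>0$. Hence (9) implies $\|\Delta\|^2\ge c(1-\sigma)$.

For $\Psi\in C_c^\infty$, we have $\langle\Delta,\Psi\rangle=\langle U,\Psi_{1/\sigma}-\Psi\rangle=O(1-\sigma)$. So $\Delta/\|\Delta\|$ tends weakly to zero as $\sigma\uparrow1$, and $A\Delta/\|\Delta\|\to0$ pointwise and boundedly. For fixed $s$, both $A_{y,s}U$ and $A_{y,s}U_\sigma$ tend to zero as $|y|\to\infty$, uniformly in $\sigma$. Thus each scale contributes $o(\|\Delta\|^2)$. By dominated convergence, the right side of (9) is $o(\|\Delta\|^2)$. This contradicts $\lambda>0$. $\square$

### B.5 Proof of Proposition 5

The argument is of concentration-compactness type [Lio84]. The competition between a gradient term and a power nonlinearity is familiar from lattice solitons [Wei99].

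Suppose the proposition fails along a sequence with $n_0\to\infty$. We pass to subsequences without comment. Write $K^\top w=ru$ with $\|u\|=1$ and $r>0$.

Let $L\ge n_0^2$ be the largest length for which every arc has mass at most $1-\varepsilon$, and put $\ell=\lfloor L/3\rfloor$. Some arc of length $L+1$ has mass above $1-\varepsilon$, and it is covered by four arcs of length $\ell$. So after a rotation, $J=\{0,\dots,\ell-1\}$ satisfies
$$\|u\|_J^2\ge c,\qquad\|u\|^2_{(3J)^c}\ge c,\qquad\ell/n_0\to\infty.\tag{10}$$

Let $D$ be the convolution with spectrum $\hat\Sigma_0/\hat\Sigma_1-b_*$. Its kernel decays exponentially, and (T) gives $D[\psi]\asymp\|\partial\psi\|^2$. The loss is
$$2\mathcal L=1-r\big(\sqrt{2/\pi}+R(u)\big)+\tfrac12r^2(1+b_*+D[u]).$$
Criticality in $r$ gives $r\asymp1$. Criticality and stability on the unit sphere give a multiplier $\lambda$ such that
$$rDu+\lambda u=\nabla R(u),\qquad rD[\psi]+\lambda\|\psi\|^2\ge\nabla^2R(u)[\psi]\quad(\psi\perp u).$$
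Put $Q=rD+\lambda-W$. By Lemma 6,
$$Q(u,\psi)=o(1)\|u\|_*\|\psi\|_*\quad\text{for all }\psi,\tag{11}$$
$$Q[\psi]\ge(q-2)W[\psi]-o(1)\|\psi\|_*^2\quad\text{for }\psi\perp u.\tag{12}$$

**Step 1: The parity terms dominate at width $\ell$.** Taking $\psi=u$ in (11) gives
$$\lambda=V-rD[u]+o(V+h^2).$$
In (12), take a unit vector orthogonal to $u$ in the span of $\cos(2\pi x/N)$ and $\sin(2\pi x/N)$. This gives $\lambda\ge-CN^{-2}-o(V+h^2)$. Hence $h^2\le C(V+N^{-2})$.

We claim that $V\ell^2\to\infty$. Otherwise $V\ell^2$ is bounded along a subsequence, and then $h\le C/\ell$. By (10), some entry of $u$ has size at least $c\ell^{-1/2}$. Since $|u_x-u_{x'}|\le h|x-x'|^{1/2}$, the vector $u$ has one sign and size at least $c\ell^{-1/2}$ on an arc of length $c\ell$.

Put $n_1=\min(M,c'\ell)$ for a small constant $c'$, so that $n_1/n_0\to\infty$. This arc contains at least $c\ell n_1$ arcs of the model with $n_1/2\le n\le n_1$. Each contributes at least $cn_1^{-2-\beta}(n_1/\ell)^{q/2}$ to $V$. By (3), $q\ge6$ and $\ell\le N$,
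$$V\ell^2\ge cn_1^{q/2-1-\beta}\ell^{3-q/2}\ge c\min(n_0,\ell^{2-\beta})\to\infty.$$
This contradiction proves the claim.

It follows that $h^2+|\lambda|\le CV$. Applying (12) to the component of an arbitrary $\psi$ orthogonal to $u$ gives
$$W[\psi]\le\|\psi\|_*^2\le C(\|\partial\psi\|^2+V\|\psi\|^2).\tag{13}$$

**Step 2: Stability forces a nonzero profile at width $\ell$.** Let $\chi$ equal 1 on $J$, vanish outside $3J$, and be $C/\ell$-Lipschitz. Put
$$f=e^{i\pi\chi},\qquad f_0=\sum_xf_xu_x^2,\qquad\psi=(f-f_0)u.$$
By (10), $|f_0|\le1-c$. The real and imaginary parts of $\psi$ are orthogonal to $u$, and $\|\psi\|_*^2\le CV$ by (13).

Since $|f|=1$, we have $\operatorname{Re}(f_x\bar f_{x'})-1=-\frac12|f_x-f_{x'}|^2$. Therefore $D[fu]-D[u]=O(\ell^{-2})=o(V)$. With (11), this gives $Q[\psi]=V-W[fu]+o(V)$.

If $W[fu]=V+o(V)$, then (12) gives $W[\psi]=o(V)$. But the triangle inequality gives $W[\psi]^{1/2}\ge(1-|f_0|-o(1))V^{1/2}$. So
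$$W[fu]/V\text{ does not tend to 1 along any subsequence.}\tag{14}$$

Fix $\theta\in(0,1)$, and call an arc *long* if $|I|>\theta\ell$. For any other arc and any $x\in I$,
$$|A_I(fu)-f_xA_Iu|\le C\theta A_I|u|.$$
Also $W[|u|]\le CV$, by (13) and $\|\partial|u|\|\le h$. Let $W_{\rm long}$ be the part of $W$ that comes from long arcs. The triangle inequality gives
$$\big|W[fu]^{1/2}-V^{1/2}\big|\le C\theta V^{1/2}+W_{\rm long}[(f-1)u]^{1/2}.$$
By (14), it is impossible that $W_{\rm long}[(f-1)u]=o(V)$ for every fixed $\theta$. We use this three times.

First, if $M/\ell\to0$, there are eventually no long arcs. So we may assume $M/\ell\to s_*\in(0,\infty]$. In particular, $\ell/N\to0$ by (3).

Second,
$$W_{\rm long}[(f-1)u]\le C\sum_{I\text{ long}}\pi_I\|u\|_I^2\le C(\theta\ell)^{-\beta}.$$
So $V\ell^\beta$ is bounded.

Third, consider the step functions $\sqrt\ell\,u_{\lfloor\ell y\rfloor}$ on $|y|<N/(2\ell)$, extended by zero. Let $U$ be their weak limit in $L^2(\mathbb R)$, and suppose $U=0$. Since $f-1$ is supported on $3J$ and is $C/\ell$-Lipschitz,
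$$\sup_I\Big|\sum_{x\in I}(f_x-1)u_x\Big|=o(\sqrt\ell).$$
Choose $\psi_0\ge0$ equal to $\ell^{-1/2}$ on $5J$, with $\|\psi_0\|\le C$ and $\|\partial\psi_0\|\le C/\ell$. The sum of $\psi_0$ over any long arc that meets $3J$ is at least $\theta\sqrt\ell$. So (13) gives
$$W_{\rm long}[(f-1)u]\le o(1)W[\psi_0]=o(V),$$
which is impossible. Hence $U\ne0$.

**Step 3: Passing to the limit.** Since $|\lambda|\le CV\le C\ell^{-\beta}$, we may assume $\ell^\beta\lambda\to\lambda_\infty$. For $\Psi\in C_c^\infty(\mathbb R)$, put $\psi_x=\ell^{-1/2}\Psi(x/\ell)$. Then $\ell^\beta D[\psi]$ and $\ell^\beta D(u,\psi)$ tend to zero, while $\ell^\beta\|\psi\|_*^2$ and $\ell^\beta\|u\|_*^2$ are bounded.

Index arcs by $(y,s)=(x/\ell,n/\ell)$. Sums with weights $\ell^\beta\pi_I$ are then Riemann sums for $\mu$. On compact subsets of $\{s>0\}$, $A_Iu-A_{y,s}U$ and $A_I\psi-A_{y,s}\Psi$ tend to zero uniformly.

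For each $n$, at most $C(n+\ell)$ arcs meet the support of $\psi$, and $|A_I\psi|^2\le C\min(1,n/\ell)$. Hence
$$\ell^\beta\sum_{I:\ n/\ell\notin[\theta,1/\theta]}\pi_I|A_I\psi|^q\le C\theta^\beta.$$
Also $\ell^\beta\sum_I\pi_I|A_Iu|^q\le C$. Hölder's inequality therefore controls the extreme scales, and
$$\ell^\beta W(u,\psi)\to\mathcal W(U,\Psi).$$
Fatou's lemma gives $\mathcal W[\Psi]\le\liminf\ell^\beta W[\psi]$.

Now (13) shows that $\mathcal W[\Psi]\le C\|\Psi\|^2$ for test functions, and another use of Fatou's lemma extends this to $L^2$. Equation (11) gives $\mathcal WU=\lambda_\infty U$. If $\Psi\perp U$, then $\langle\psi,u\rangle\to0$, and (12) applied to $\psi-\langle\psi,u\rangle u$ gives
$$(q-1)\mathcal W[\Psi]\le\lambda_\infty\|\Psi\|^2.$$
Such test functions are dense in $U^\perp$. Lemma 7 then gives $U=0$, contradicting Step 2. $\square$

### B.6 Proof of Theorem 3

Decrease $\delta$ if necessary so that $\gamma_k+\delta<1$. Since $\gamma_k=(q/2-3)/(q/2-1)$, we can choose $\beta\in(0,\frac1{50}]$ with
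$$(\gamma_k+\delta)(q/2-1-\beta)>q/2-3.$$
Fix $n_0\ge2p$ as in Proposition 5, for a tolerance $\varepsilon'$ chosen below. Then $M=\lfloor N^{\gamma_k+\delta}/(5p)\rfloor$ satisfies (3) for large $N$. For $k=5$, the constant $M=n_0^2$ does too. By Lemma 2, `Parity` is a clone of the required range.

We use two standard facts.

- A gradient trajectory of a real-analytic function that stays in a compact subset of its domain converges to a critical point [Łoj84].
- If the Hessian at a critical point has a negative eigenvalue, then the points whose forward orbits remain in a small enough neighborhood lie in a $C^1$ submanifold of positive codimension. This is the center-stable manifold theorem [Shu87, Theorem III.7].

By (4) and the first fact, every trajectory with $w(0)\ne0$ converges to a nonzero critical point. As in [PP17], cover the unstable critical points by countably many neighborhoods given by the second fact. The flow maps at integer times are local diffeomorphisms, so preimages of null sets are null. Almost every initialization therefore has a stable limit $w$.

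By Proposition 5, $K^\top w$ has all but a fraction $\varepsilon'$ of its squared norm on an arc of length $n_0^2$. Both $K$ and $K^{-1}$ have bounded norm, and the kernel of $K^{-1}$ decays exponentially, uniformly in $N$. After the arc is enlarged by a constant number of pixels, it carries all but a fraction $C\varepsilon'$ of $\|w\|^2$, where $C$ depends only on $K$. Take $\varepsilon'=\varepsilon/C$. $\square$

### B.7 Proof of Theorem 4

Put $\Lambda=\log N$, $\zeta=(m/N)^{(k-1)/2}$ and $u=w/\|w\|$. In both parts, $\zeta\le N^{-1}$. By (4), with probability tending to one, $\|w(t)\|\asymp1$ for all $t$.

**The linear part.** Let
$$\sigma^2=\Sigma_1[w],\qquad \alpha=\sqrt{2/\pi}\,\sigma^{-1}-1-b_*,\qquad D_0=\Sigma_0-b_*\Sigma_1.$$
The spectrum of $D_0$ is $\asymp\omega^2$, and $|\alpha|\le C$. By Lemma 1,
$$\dot w=\alpha\Sigma_1w-D_0w+e,\qquad\|e\|\le C(m\|u\|_\infty^2)^{(k-1)/2}.$$

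Work on a time interval starting at zero on which $\|e\|=o(1)$. Since $\Sigma_1D_0$ is positive semidefinite,
$$\sigma\dot\sigma\le\alpha\|\Sigma_1w\|^2+C\|e\|.$$
For any fixed $\alpha_0>0$, $\sigma$ thus decreases at a rate bounded below whenever $\alpha\le-\alpha_0$. As $\alpha$ is a decreasing function of $\sigma$, we have $\alpha\ge-\alpha_0$ outside an initial interval of bounded length.

Set $z(t)=\varsigma^{-1}\sqrt N\exp(-\hat\Sigma_1(0)\int_0^t\alpha)\,w(t)$. Then $z(0)$ is standard Gaussian, and
$$\dot z=-\big(D_0+\alpha(\hat\Sigma_1(0)-\Sigma_1)\big)z+\tilde e,\qquad\|\tilde e\|\le C\|z\|\|e\|.$$
Let $P_{t,s}$ be the propagator of the linear part. By (T), $0\le\hat\Sigma_1(0)-\hat\Sigma_1(\omega)\le C\omega^2$. Taking $\alpha_0$ small, the spectrum of $P_{t,s}$ satisfies $\hat P(0)=1$ and
$$e^{-C(t-s)\omega^2}\le\hat P(\omega)\le Ce^{-c(t-s)\omega^2},\qquad|\hat P'(\omega)|\le C(t-s)|\omega|\hat P(\omega).\tag{15}$$
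With $\nu(t)=(1+N/\sqrt{1+t})^{1/2}$, Cauchy–Schwarz in frequency gives
$$\sqrt N\|P_{t,s}v\|_\infty\le C\nu(t-s)\|v\|.\tag{16}$$

Let $E_j$ project onto the frequencies $|\omega|\le2\pi j/N$. With probability tending to one, simultaneously for $0\le j\le N/2$,
$$N\|E_jz(0)\|_\infty^2\le C(j+1)\Lambda,\qquad\|E_jz(0)\|^2\ge(j+1)/\Lambda.$$
The first bound is a union bound over at most $N^2$ Gaussian variables. The second holds because the running averages of an infinite sequence of independent squared Gaussians have an almost surely positive infimum.

Put $z_0(t)=P_{t,0}z(0)$. By summation by parts and (15),
$$\sqrt N\|z_0(t)\|_\infty\le C\sqrt\Lambda\Big(\int_0^\pi|\hat P'(\omega)|\sqrt{1+N\omega}\,d\omega+e^{-ct}\sqrt N\Big)\le C\sqrt\Lambda\,\nu(t).$$
For a lower bound on $\|z_0(t)\|$, use (15) with $j=\lfloor N/(2\sqrt{1+t})\rfloor$. For large $N$ we obtain
$$\nu(t)/\Lambda\le\|z_0(t)\|\le\sqrt N\|z_0(t)\|_\infty\le\Lambda\nu(t).\tag{17}$$
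These bounds hold for every multiplier that satisfies (15). So the dependence of $\alpha$ on $z(0)$ and on the clone causes no difficulty.

**The nonlinear part.** Suppose that
$$\sqrt N\|z(s)-z_0(s)\|_\infty\le\nu(s)/(2\Lambda)\qquad(0\le s\le t).$$
Then (17) gives $\sqrt N\|u(s)\|_\infty\le4\Lambda^2$. Hence $\|e\|\le\Lambda^C\zeta=o(1)$ and $\|\tilde e(s)\|\le\Lambda^C\zeta\nu(s)$. Duhamel's formula and (16) give
$$\sqrt N\|z(t)-z_0(t)\|_\infty\le\Lambda^C\zeta\int_0^t\nu(t-s)\nu(s)\,ds\le\Lambda^C\zeta\,t\,\nu(t)^2.\tag{18}$$
The supposition and the bound $\|e\|=o(1)$ both hold at time zero. By continuity, they persist as long as $\zeta t\nu(t)\le N^{-c}$. Throughout that time,
$$\operatorname{IPR}(w)\le\|u\|_\infty^2\le16\Lambda^4/N.$$

Note that $t\nu(t)\le t+N^{1/2}t^{3/4}$. In part (b), $\zeta\le N^{-2+\delta(k-1)/2}$ and $t\le N^{2-k\delta}$. So $\zeta t\nu(t)\le2N^{-\delta(k+2)/4}$, which proves (b).

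**All times.** In part (a), $\zeta\le N^{-2-2\delta}$, so the estimate reaches $T=N^2\Lambda^2$. By (15), $P_{T,0}$ multiplies every nonconstant Fourier mode by at most $Ce^{-c\Lambda^2}$. Together with (17) and (18), this gives, for one choice of sign,
$$\|\sqrt N\,u(T)\mp\mathbf 1\|_\infty\le N^{-\delta}.\tag{19}$$

Restart at time $T$, normalizing $z(T)=u(T)$. The Dirichlet kernel bound $\|E_j\|_{\infty\to\infty}\le C\Lambda$ and summation by parts give $\|P_{t,T}\|_{\infty\to\infty}\le C\Lambda$. So the new linear solution satisfies
$$\|\sqrt Nz_0(t)\mp\mathbf 1\|_\infty\le C\Lambda N^{-\delta},$$
and (17) holds with $\nu$ replaced by 1. The same continuity argument on $[T,2T]$ gives
$$\sqrt N\|z-z_0\|_\infty\le\Lambda^C\zeta\int_0^T\nu(s)\,ds\le\Lambda^CN^{-2\delta}.$$
Thus $\|\sqrt N\,u\mp\mathbf 1\|_\infty=o(1)$ throughout $[T,2T]$. At time $2T$, the nonconstant modes of $z_0$ have again been damped by $Ce^{-c\Lambda^2}$. So (19) holds at $2T$ with the same right side. Induction over the intervals $[jT,(j+1)T]$ proves (a). $\square$
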